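# Continuum-armed Bandit Optimization When Only Nearby Actions Can Be Compared

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an unknown function $f$ over $T$ periods from biased batch estimates of differences $f(x')-f(x)$. We allow the accuracy of a comparison to depend on the pair, and some pairs cannot be compared at all. Two good actions may then have to be compared through a chain of bad ones, along which biases accumulate. We show that regret is governed by packings of the near-optimal actions in a *tunneling distance*, which weights each step by its noise level and by the square root of its regret. For finitely many actions, this determines the optimal regret at every instance and on every comparison graph. For $k$-smooth functions of $d$ variables, it gives one minimax formula for general distance-dependent accuracy. Both results are tight up to logarithmic factors. In particular, the minimax regret of global optimization from noisy gradients alone is $\tilde\Theta(\max\{T^{2/3},T^{(k+d-2)/(2k+d-2)}\})$. We also show that bias makes randomization necessary.

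## 1. Introduction

Consider a decision-maker who maximizes an unknown function $f$ over $T$ periods and can measure only differences of its values. Chang, Chen, Wang and Zeng (2025) modeled this by a batch comparison oracle. Spending $n$ periods on a pair $(x,x')$ returns $f(x')-f(x)$ with a possibly biased error of order $n^{-1/2}$. For $k$-smooth functions of $d$ variables they obtained regret $\tilde O(T^{(k+d)/(2k+d)})$, the rate available when values are observed.

Their tournament relies on being able to compare any two actions with the same accuracy. However, the circumstances that hide the level of $f$ often also determine which differences can be measured.

1. **Price tests under a disparity cap.** A retailer cancels market-wide shocks by offering two price vectors simultaneously. Fairness rules keep the two within distance $r$ of each other.
2. **Planning from marginal values.** A planner chooses capacities and observes market-clearing prices. These reveal the gradient of total surplus, but not its level. Under economies of scale, surplus can have many local maxima.
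3. **Paired experiments.** With common random numbers, the variance of a difference shrinks as the two actions approach each other (Glasserman and Yao 1992).

In the first two examples, choosing between distant peaks requires playing actions in the valley between them. This paper determines what that costs.

### 1.1 Our contributions

- **Arbitrary comparison structures.** For finitely many actions, one policy attains an explicit geometric regret bound at every objective. Up to logarithms, no policy does better on a neighborhood of that objective (Theorem 1). This gives the minimax regret on every comparison graph (Corollary 1).
- **Smooth objectives.** Theorem 2 gives the minimax regret for all $k$, all $d$ and a general accuracy profile. Table 1 lists special cases. For local comparisons and for gradients, the hardest instances change at $d=k+2$, from one deep valley to many shallow ones.
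- **The role of bias.** Our upper bounds allow history-dependent bias, while the matching lower bounds use unbiased Gaussian noise. Deterministic policies can be polynomially worse under bias (Proposition 2).

**Table 1.** Minimax regret for $k$-smooth functions on $[0,1]^d$, up to logarithms. The first row is known. The others are proved here.

| Feedback | Regret |
|---|---|
| All pairs, equal accuracy (Chang et al. 2025) | $T^{\frac{k+d}{2k+d}}$ |
| Pairs within distance $r\in[T^{-1/2},1/2)$ | $\max\{T^{\frac{k+d}{2k+d}},\ (T/r)^{2/3},\ T(r^2T)^{-\frac{k}{2k+d-2}}\}$ |
| Noisy gradients only, $k\ge2$ | $\max\{T^{2/3},\ T^{\frac{k+d-2}{2k+d-2}}\}$ |
| All pairs, noise $s^a$ at distance $s$, $a\in(0,1]$ | $T^{\frac{k+d'}{2k+d'}}$, where $d'=\max\{d-2a,0\}$ |

### 1.2 Related works

The closest work is Chang et al. (2025), whose oracle and regret we generalize. Their exponent is that of smooth bandits with value feedback (Wang et al. 2019, Liu et al. 2021). Continuous dueling bandits with unrestricted pairs are studied by Kumagai (2017) and Sharma et al. (2026).

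The rate $T^{2/3}$ is familiar from *partial monitoring*, where informative actions may be suboptimal. The linear framework of Kirschner et al. (2020, 2023) covers unbiased comparisons on a graph and classifies the exponent of $T$ for a fixed finite action set. Alon et al. (2015) identified the graph parameters that govern regret when the values of neighboring actions are observed. Cesa-Bianchi et al. (2025) obtained the rate $T^{2/3}$ for one-dimensional welfare maximization, where demand must be integrated between two candidate optima. Our lower bounds use the same obstruction at many scales. To our knowledge, neither the matching dependence on the comparison graph nor the last three rows of Table 1 were known.

We use several existing tools. The path estimator is a randomized multilevel estimator (McLeish 2011, Rhee and Glynn 2015); Paing and Jacot (2026) use such estimators in convex optimization with costly accuracy. The comparison tree combines farthest-first traversal (Gonzalez 1985) with chaining. Interpolation uses barycentric spanners (Awerbuch and Kleinberg 2008), within a phased elimination like that of Lattimore et al. (2020). The tunneling distance is a discrete analogue of the metric $\sqrt{f^*-f}\,ds$ of Agmon (1982).

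## 2. Problem formulation and assumptions

### 2.1 The pairwise comparison oracle

Each pair of distinct actions in $\mathcal X$ has a known noise level $\sigma(x,x')=\sigma(x',x)\in(0,\infty]$. The pair is *comparable* if this level is finite. A *path* is a finite sequence of actions in which consecutive actions are comparable.

**Definition 1.** An oracle is *$\sigma$-consistent* if, for every comparable pair and integer $n\ge1$, the call $\mathcal O(n,x,x')$ takes $n$ periods and returns $y$ with
$$\mathbb E\big[(y-f(x')+f(x))^2\mid\text{past}\big]\le\sigma(x,x')^2/n .$$
The past includes all earlier answers and all random choices made so far by the policy.

The oracle of Chang et al., with its tail bound read conditionally on the past, satisfies this definition with the constant $\sigma^2=\gamma_1+\gamma_2$. The *Gaussian oracle* returns $f(x')-f(x)$ plus independent $N(0,\sigma(x,x')^2/n)$ noise.

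### 2.2 Function classes and assumptions

We work under one of two assumptions.

**Assumption 1 (finite actions).** $|\mathcal X|=K\ge2$, $f:\mathcal X\to[0,1]$, $\sigma\ge1$, and any two actions are joined by a path.

For an integer $k\ge1$, let $\Sigma_d(k,M)$ be the class of $C^k$ functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by $M$ in absolute value.

**Assumption 2 (smooth objectives).** $\mathcal X=[0,1]^d$, $f\in\Sigma_d(k,M)$, and $\sigma(x,x')=\sigma(\|x-x'\|_\infty)$. The profile $\sigma:(0,1]\to(0,\infty]$ is nondecreasing and finite near zero. It satisfies $\sigma(s)\ge s$, and $\sigma(1)\le\kappa\,\sigma(1/2)$ for a constant $\kappa\ge1$.

The condition $\sigma(s)\ge s$ says that a comparison is no more precise than a noisy gradient. The last condition holds whenever $\sigma(1/2)=\infty$, and only the lower bound uses it.

Write $f^*=\max f$, $g=f^*-f$ and $\mathcal X_\varepsilon=\{x:g(x)\le\varepsilon\}$. For upper bounds under Assumption 2, we divide $f$ and all answers by $\max\{1,dM\}$, so that we may take $M\le1/d$. In both settings we then have
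$$0\le g\le1,\qquad |f(x)-f(x')|\le\sigma(x,x').\tag{1}$$
On the cube, our policy uses only rational points, and all sets and paths in its analysis are restricted accordingly. This leaves $\sup f$ unchanged and lets every selection be made measurably.

Constants $C,c>0$ may change from line to line. They are absolute under Assumption 1 and depend only on $d,k,M,\kappa$ under Assumption 2.

### 2.3 Admissible policies and regret

A policy selects calls $(n_\tau,x_\tau,x_\tau')$ using past answers and fresh randomness until $T\ge2$ periods have elapsed. It may also play a pair $(x,x)$, which reveals nothing. Its regret is
$$R_T(f)=\mathbb E\sum_\tau n_\tau\big(g(x_\tau)+g(x_\tau')\big).$$
This is the regret of Chang et al. without a knapsack penalty. The *minimax regret* is the infimum over policies of the supremum over objectives and $\sigma$-consistent oracles.

## 3. Algorithm for general comparison structures

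The algorithm eliminates actions in phases. Each phase connects representatives of the surviving actions by a shallow tree, and estimates the difference across each tree edge along a cheap path. Eliminated actions remain available as intermediate points. The phase in which an action was eliminated reveals its regret up to a constant factor.

### 3.1 The tunneling distance

**Definition 2.** For $\varepsilon\in(0,1]$, let
$$\rho_\varepsilon(x,x')=\inf\sum_i\sigma(x_{i-1},x_i)\sqrt{\varepsilon+g(x_{i-1})+g(x_i)},$$
where the infimum is over paths from $x$ to $x'$. For a finite set $V$, let
$$\mathcal C_\varepsilon(V)=\max_{U\subseteq V,\ |U|\ge2}\ (|U|-1)\min_{u\ne u'\in U}\rho_\varepsilon(u,u')^2,$$
with $\mathcal C_\varepsilon(V)=0$ if $|V|\le1$.

We will see that ranking $V$ to accuracy $\varepsilon$ costs regret about $\mathcal C_\varepsilon(V)/\varepsilon^2$.

### 3.2 Comparisons along a path

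Let $w\ge g$ be a known positive function. For a step $e=(x,x')$, write $\sigma_e=\sigma(x,x')$ and $w_e=w(x)+w(x')$. The *$w$-length* of a path is $D=\sum_e\sigma_e\sqrt{w_e}$.

Adding one answer per step would add up the biases. Algorithm 1 instead refines each answer a random number of times.

**Algorithm 1: estimate along a path, with accuracy $\eta$.**

1. Let $I\ge0$ be the smallest integer with $2^{I/2}\ge16\sum_e\sigma_e/\eta$. Set $Z=0$.
2. For each step $e$, set $y_{e,-1}=0$, $p_{e,-1}=1$, and
$$a_e=\frac{64(I+1)D\sigma_e}{\eta^2\sqrt{w_e}},\qquad p_{e,i}=\min\{1,2^{-i}a_e\}\quad(0\le i\le I).$$
3. For each step $e=(x,x')$ in turn, and for $i=0,\dots,I$:
   - With probability $1-p_{e,i}/p_{e,i-1}$, stop working on $e$.
   - Otherwise call $y_{e,i}=\mathcal O(2^i,x,x')$ and add $(y_{e,i}-y_{e,i-1})/p_{e,i}$ to $Z$.
4. Return $Z$.

**Lemma 1.** For a path from $u$ to $v$, conditionally on the past, $|Z-f(v)+f(u)|\le\eta$ with probability at least $3/4$. The conditional expected regret is at most $64(I+1)^2D^2/\eta^2$.

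The bound does not involve the number of steps. This is what permits the very short steps used for gradient feedback. All proofs are in the supplementary material.

### 3.3 Chaining many comparisons

Let $\hat\rho(x,x')$ be the infimum of the $w$-lengths of paths from $x$ to $x'$.

**Algorithm 2: comparison tree on a finite set $V$.**

1. Choose any $v_1\in V$. Order the other points so that each $v_i$ is $\hat\rho$-farthest from $\{v_1,\dots,v_{i-1}\}$.
2. For $2^t<i\le2^{t+1}$, let the parent of $v_i$ be its $\hat\rho$-nearest point among $v_1,\dots,v_{2^t}$.
3. For each $v\ne v_1$, choose a path from its parent to $v$ whose $w$-length $D_v$ is at most twice their $\hat\rho$-distance.

**Lemma 2.** Suppose $w\le\max\{\varepsilon,4g\}$, and let $b=\lceil\log_2|V|\rceil$. The tree has depth at most $b$, and $\sum_vD_v^2\le16b\,\mathcal C_\varepsilon(V)$.

### 3.4 Local polynomial interpolation

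Let $\varepsilon_j=2^{-j}$ and $J=\lceil\log_2T\rceil$. Under Assumption 2, put
$$\nu=\binom{k+d-1}{d},\qquad h_j=\big\lceil d(96\nu/\varepsilon_j)^{1/k}\big\rceil^{-1},\qquad K=\nu h_J^{-d}.$$
The *cells* of phase $j$ partition $\mathcal X$ into cubes of side $h_j$. Under Assumption 1, the cells are single actions and $\nu=1$.

**Lemma 3.** For every nonempty subset $S$ of a cell of phase $j$, one can choose, without knowing $f$, at most $\nu$ representatives $v\in S$ and coefficients $\alpha_v(x)$ such that for all $x\in S$,
$$|\alpha_v(x)|\le2,\qquad\sum_v\alpha_v(x)=1,\qquad\Big|f(x)-\sum_v\alpha_v(x)f(v)\Big|\le\frac{\varepsilon_j}{32}.$$

### 3.5 Main algorithm: elimination with chained comparisons

**Algorithm 3.** Set $S_0=\mathcal X$, and let $q$ be the smallest odd integer with $q\ge8\ln(KT^2)$. For $j=0,\dots,J-1$:

1. Set $w(x)=\min\{\varepsilon_i:i\le j,\ x\in S_i\}$.
2. Let $V_j$ collect the representatives of $S_j$ in all cells. Build its tree by Algorithm 2, and put $\mathcal E_j=\sum_vD_v^2$ and $b=\lceil\log_2|V_j|\rceil$.
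3. If $\mathcal E_j>T\varepsilon_j^3$, play $(x,x)$ for some $x\in S_j$ until the horizon.
4. On each tree edge, run Algorithm 1 $q$ times with $\eta=\varepsilon_j/(64\nu b)$ and take the median. Let $z_v$ be the sum of these medians from the root to $v$.
5. On $S_j$, set $\hat f(x)=\sum_v\alpha_v(x)z_v$, using the representatives in the cell of $x$. Let
$$S_{j+1}=\Big\{x\in S_j:\ \sup_{S_j}\hat f-\hat f(x)\le3\varepsilon_j/8\Big\}.$$

After the last phase, play $(x,x)$ for some $x\in S_J$. The run is cut off after $T$ periods.

Step 3 is needed because paths may leave $S_j$, so further learning can cost more than it saves.

Let $\mathcal C_j$ be the supremum of $\mathcal C_{\varepsilon_j}(V)$ over sets $V\subseteq\mathcal X_{\varepsilon_j}$ with at most $\nu$ points in each cell of phase $j$.

**Proposition 1.** Under either assumption, and for every $\sigma$-consistent oracle, Algorithm 3 satisfies
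$$R_T(f)\le4+C\ln^7(KT)\max_{0\le j<J}\min\{T\varepsilon_j,\ \mathcal C_j/\varepsilon_j^2\}.$$

### 3.6 Optimality for finitely many actions

Under Assumption 1, define
$$H_f(\varepsilon)=\frac{\mathcal C_\varepsilon(\mathcal X_\varepsilon)}{\varepsilon^2},\qquad\mathfrak R_T(f)=\sup_{0<\varepsilon\le1}\min\{T\varepsilon,H_f(\varepsilon)\}.$$
When $\sigma\equiv1$, $H_f(\varepsilon)$ has the familiar order $(|\mathcal X_\varepsilon|-1)/\varepsilon$.

**Theorem 1.** Under Assumption 1, the following hold for every $f$.

1. For every $\sigma$-consistent oracle, Algorithm 3 has $R_T(f)\le C\,\mathfrak R_T(f)\ln^7(KT)+4$.
2. Suppose a policy has $R_T(f)\le\mathfrak R_T(f)/64$ under the Gaussian oracle. Then there exist $\varepsilon\in[\mathfrak R_T(f)/(2T),1]$ and $f'$ with $f\le f'\le f+2\varepsilon$ such that
$$R_T(f')\ge cT\varepsilon\ge c\,\mathfrak R_T(f)/2 .$$

For a connected graph $G$, let $N_t$ be the largest number of vertices at pairwise graph distance at least $t$. Put
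$$\mathfrak s(G)=\max_{t\ge2}\ t^2(N_t-1).$$

**Corollary 1.** Let $G$ be connected with $K\ge2$ vertices, with $\sigma=1$ on its edges and $\sigma=\infty$ elsewhere. Up to a factor $C\ln^7(KT)$, the minimax regret is
$$\min\big\{T,\ \sqrt{KT}+\mathfrak s(G)^{1/3}T^{2/3}\big\}.$$

The parameter $\mathfrak s(G)$ is $0$ for a complete graph and $4$ once a single edge is removed. It has order $K$ for a star and order $K^2$ for a path. On a path, Algorithm 3 therefore has regret $\tilde O((KT)^{2/3})$. Its randomization cannot be removed.

**Proposition 2.** On the path with $K\ge3$ vertices, every deterministic policy has regret at least $\min\{T/4,(K-1)(T/2)^{2/3}\}$ for some objective and some $\sigma$-consistent oracle.

For $K\asymp T^{1/3}$, deterministic policies thus have linear regret, while Algorithm 3 has regret $\tilde O(T^{8/9})$.

## 4. Regret analysis for smooth functions

The smallest error per unit distance, using steps of length at most $\ell$, is
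$$\lambda(\ell)=\inf_{0<s\le\ell}\sigma(s)/s\in[1,\infty).$$

**Lemma 4.** Under Assumption 2, let $U\subseteq\mathcal X_{\varepsilon_j}$ have $2\le|U|\le\nu h_j^{-d}$. There is $\ell\in(0,1]$ such that $\varepsilon_j\le C\ell^k$ and
$$(|U|-1)\min_{u\ne u'\in U}\rho_{\varepsilon_j}(u,u')^2\le C\ell^{-d}\min\{\varepsilon_j\sigma(\ell)^2,\ \ell^{k+2}\lambda(\ell)^2\}.$$

Even between two interior maximizers at distance $\ell$, the straight segment can have gap of order $\ell^2$, however large $k$ is. The lemma holds because, among sufficiently many near-optimal points, two are joined by a short *curved* route with gap $O(\ell^k)$. Algorithm 3 finds equally good routes through its shortest paths.

**Theorem 2.** Under Assumption 2, define
$$\Psi_T=\sup_{0<\ell\le1}\min\Big\{T\ell^k,\ \ \sigma(\ell)\ell^{-d/2}T^{1/2},\ \ \big(\lambda(\ell)^2\ell^{k+2-d}\big)^{1/3}T^{2/3}\Big\}.\tag{2}$$
The minimax regret over $\Sigma_d(k,M)$ lies between $c\Psi_T$ and $C\Psi_T\ln^7T$. Algorithm 3 attains the upper bound, and the lower bound holds for the Gaussian oracle.

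At scale $\ell$, a smooth function can have about $\ell^{-d}$ peaks separated by valleys of depth $\ell^k$. The three terms in (2) are the costs of ignoring this structure, comparing the peaks directly, and comparing them through the valleys. The constants depend on the profile only through $\kappa$, so the profile may vary with $T$.

**Corollary 2.**

1. If $\sigma(s)=s^a$ with $a\in[0,1]$, then $\Psi_T=T^{(k+d')/(2k+d')}$, where $d'=\max\{d-2a,0\}$.
2. Let $r<1/2$, with $\sigma(s)=1$ for $s\le r$ and $\sigma(s)=\infty$ otherwise. If $r\le T^{-1/2}$, then $\Psi_T=T$. If $r\ge T^{-1/2}$, then
$$\Psi_T=\max\Big\{T^{\frac{k+d}{2k+d}},\ (T/r)^{2/3},\ T(r^2T)^{-\frac{k}{2k+d-2}}\Big\}.$$

**Remark 1.** The algorithm adapts to objectives without valleys. Suppose $k\ge2$ and $f$ is strongly concave. Then $\mathcal X_{\varepsilon_j}$ is convex with diameter $O(\sqrt{\varepsilon_j})$, so it meets $O(1)$ cells. Straight paths give $\mathcal C_j/\varepsilon_j^2=O(\lambda(\sqrt{\varepsilon_j})^2)$. With comparison radius $r$, Proposition 1 yields regret $\tilde O(\sqrt T+r^{-2})$, where the constant also depends on the curvature.

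## 5. Application to operations management problems

### 5.1 Example: price tests under a disparity cap

In period $t$, two customer groups see price vectors with $\|x_t-x_t'\|_\infty\le r<1/2$. Their revenues are $f(x_t)+\zeta_t+\xi_t$ and $f(x_t')+\zeta_t+\xi_t'$. Here $\zeta_t$ is an arbitrary common shock, and the noise terms are independent and centered, with variance at most $1/2$. The retailer learns from the difference of the two revenues.

Averaging differences gives the oracle of Corollary 2(2), and Gaussian noise gives the Gaussian oracle. That corollary therefore gives the minimax regret. Comparing its three terms shows that the cap preserves the unrestricted rate exactly when, up to logarithms,
$$r\gtrsim T^{-\min\{1,(d-k)/2\}/(2k+d)}.$$
If $d<k$, even a fixed cap raises the regret exponent to $2/3$. If $d>k$, a polynomially shrinking cap can leave it unchanged.

### 5.2 Example: planning from marginal values

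A planner chooses capacities $x_t\in[0,1]^d$ to maximize a surplus $f$, equal to an unknown gross benefit minus a known cost. Market-clearing prices reveal the marginal benefit with noise. The planner thus observes $\nabla f(x_t)+\xi_t$, where, given the past and $x_t$, the noise has mean zero and $\mathbb E\|\xi_t\|_2^2\le d$. Regret is $\mathbb E\sum_tg(x_t)$.

**Corollary 3.** Let $k\ge2$. Up to a factor $C\ln^7T$, the minimax regret over $\Sigma_d(k,M)$ with noisy gradient feedback is
$$\max\big\{T^{2/3},\ T^{\frac{k+d-2}{2k+d-2}}\big\}.$$

Noisy gradients are therefore worse than noisy values when $d<k$, and better when $d>k$.

Concavity of the benefit does not remove the lower bound. If the cost has Hessian at most $-dM$ times the identity, then every $f\in\Sigma_d(k,M)$ arises from a concave benefit.

## 6. Conclusion and future directions

Differences are as useful as values when all pairs can be compared equally well. Otherwise, the regret depends on the routes between good actions, and the tunneling distance measures their cost. Two questions remain open.

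**Instance-wise optimality on the cube.** Proposition 1 is instance-dependent for smooth functions, but our matching lower bound there is minimax. An analogue of Theorem 1(2) would need perturbations that are both smooth and Lipschitz in the tunneling distance.

**Constants and computation.** We have not optimized the logarithms or the dependence on $d$ and $k$. For finite action sets, each phase needs only shortest-path computations. We make no efficiency claim on the cube.

---

# Supplementary material: proofs

## EC.1 Proofs of results in Sec. 3

### EC.1.1 Proof of Lemma 1

All expectations are conditional on the past at the start of the run. Fix a step $e=(x,x')$, drop its index, and put $\Delta=f(x')-f(x)$.

If the call at level $i$ is made, let $W_i=1/p_i$ and $\xi_i=y_i-\Delta$. Otherwise let $W_i=\xi_i=0$. Put $W_{-1}=1$ and $\xi_{-1}=-\Delta$. The step contributes $Z_e=\sum_{i=0}^IW_i(\xi_i-\xi_{i-1})$ to $Z$. Summation by parts gives
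$$Z_e-\Delta=W_I\xi_I-\sum_{i=0}^I(W_i-W_{i-1})\xi_{i-1}.\tag{3}$$

The coin at level $i$ is tossed after $\xi_{i-1}$ is determined, and $W_i$ has conditional mean $W_{i-1}$. The terms of the last sum, over all steps and levels, are therefore martingale differences, whatever the oracle does.

Level $i-1$ is reached with probability $p_{i-1}$. By Definition 1, or by (1) when $i=0$,
$$\mathbb E\big[(W_i-W_{i-1})^2\xi_{i-1}^2\big]\le\Big(\frac1{p_i}-\frac1{p_{i-1}}\Big)2^{1-i}\sigma_e^2\le\frac{2\sigma_e^2}{a_e}.$$
The last step uses $1/p_i-1\le2^i/a_e$. The martingale thus has variance at most $2(I+1)\sum_e\sigma_e^2/a_e=\eta^2/32$. By Chebyshev's inequality, its absolute value exceeds $\eta/2$ with probability at most $1/8$.

The first terms in (3) have total expected absolute value at most $2^{-I/2}\sum_e\sigma_e\le\eta/16$. By Markov's inequality, their sum exceeds $\eta/2$ in absolute value with probability at most $1/8$. Since the differences $\Delta$ sum to $f(v)-f(u)$, the accuracy claim follows.

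Finally, $w\ge g$, so the expected regret is at most
$$\sum_e\sum_{i=0}^Ip_{e,i}2^iw_e\le(I+1)\sum_ea_ew_e=64(I+1)^2D^2/\eta^2.\qquad\square$$

### EC.1.2 Proof of Lemma 2

We have $w(x)+w(x')\le4(\varepsilon+g(x)+g(x'))$, so $\hat\rho\le2\rho_\varepsilon$.

Let $r_i$ be the $\hat\rho$-distance from $v_i$ to its predecessors. The sequence $r_i$ is nonincreasing, so $v_1,\dots,v_i$ are pairwise at least $r_i$ apart. Hence $(i-1)r_i^2\le4\mathcal C_\varepsilon(V)$.

There are at most $2^t$ indices with $2^t<i\le2^{t+1}$, and each such $v_i$ is within $r_{2^t+1}$ of its parent. These indices contribute at most $4\cdot2^tr_{2^t+1}^2\le16\mathcal C_\varepsilon(V)$ to $\sum_vD_v^2$. There are $b$ such groups. Every parent is the root or belongs to an earlier group, which bounds the depth. $\square$

### EC.1.3 Proof of Lemma 3

The finite case is trivial. On a cube of side $\ell$, Taylor's theorem and $M\le1$ give a polynomial $P$ of degree less than $k$ with
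$$|f-P|\le(d\ell)^k.\tag{4}$$

Map each $x\in S$ to its vector of the $\nu$ monomials of degree less than $k$. From these vectors choose a basis of their span whose absolute determinant is at least half the supremum over all such bases. The corresponding points are the representatives.

By Cramer's rule, the vector of any $x\in S$ has coefficients $|\alpha_v(x)|\le2$ in this basis. The constant monomial gives $\sum_v\alpha_v(x)=1$, and linearity gives $P(x)=\sum_v\alpha_v(x)P(v)$. By (4), the interpolation error is at most $(1+2\nu)(dh_j)^k\le\varepsilon_j/32$. $\square$

### EC.1.4 Proof of Proposition 1

For the analysis, let the phases continue past the horizon, answering exactly every call that would end after it. This oracle is still $\sigma$-consistent, and the extension can only add regret.

We maintain the invariant
$$\mathcal X_{\varepsilon_j/2}\subseteq S_j\subseteq\mathcal X_{\varepsilon_j}.\tag{5}$$
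It holds for $j=0$ by (1). Condition on a past in which it holds for all indices up to $j$.

*Weights.* If $x\in S_j$, then $g(x)\le w(x)=\varepsilon_j$. If $x\in S_i\setminus S_{i+1}$ with $i<j$, then $w(x)=\varepsilon_i$ and $\varepsilon_i/4<g(x)\le\varepsilon_i$. Therefore
$$\max\{\varepsilon_j,g\}\le w\le\max\{\varepsilon_j,4g\},$$
and Lemma 2 gives $\mathcal E_j\le16b\,\mathcal C_j$.

*Accuracy.* Suppose Step 4 is reached. By Lemma 1 and the Azuma–Hoeffding inequality, each median has error above $\eta$ with probability at most $e^{-q/8}\le1/(KT^2)$. So, with probability at least $1-T^{-2}$,
$$|z_v-f(v)+f(v_1)|\le\varepsilon_j/(64\nu)\quad\text{for all }v\in V_j .$$
Lemma 3 then gives $|\hat f-f+f(v_1)|\le\varepsilon_j/16$ on $S_j$. Since $\sup_{S_j}f=f^*$, the quantity tested in Step 5 is within $\varepsilon_j/8$ of $g(x)$. This proves (5) for $j+1$.

*Cost.* Put $\Lambda=\ln(KT)$ and $\mu_j=\min\{T\varepsilon_j,\mathcal C_j/\varepsilon_j^2\}$.

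If Step 3 commits, then $T\varepsilon_j<\mathcal E_j/\varepsilon_j^2\le16b\,\mathcal C_j/\varepsilon_j^2$. The remaining regret is at most $2T\varepsilon_j\le32b\mu_j$.

Otherwise $\mathcal E_j/\varepsilon_j^2\le16b\mu_j$. Each path also satisfies $\sum_e\sigma_e\le D_v/\sqrt{\varepsilon_j}\le\varepsilon_j\sqrt T$, so $I+1\le C\Lambda$. By Lemma 1, the expected regret of the phase is at most
$$Cq\Lambda^2b^2\,\mathcal E_j/\varepsilon_j^2\le C\Lambda^6\mu_j .$$

There are $J\le C\Lambda$ phases. The invariant ever fails with probability at most $J/T^2$, which contributes at most $2T\cdot J/T^2\le2$ to the actual regret. The final commitment contributes at most $2T\varepsilon_J\le2$. $\square$

### EC.1.5 A testing lemma

Fix a policy and use the Gaussian oracle. Let $P_0$ and $P_u$ be the laws of the run under objectives $f_0$ and $f_u=f_0+\theta\varphi_u$. The chain rule for relative entropy gives
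$$\mathrm{KL}_u:=\mathrm{KL}(P_0\|P_u)=\frac{\theta^2}2\,\mathbb E_0\sum_\tau n_\tau\frac{(\varphi_u(x_\tau)-\varphi_u(x_\tau'))^2}{\sigma(x_\tau,x_\tau')^2},\tag{6}$$
where pairs $(x,x)$ contribute zero. Given a set $A_u$, let $F_u$ be the event that the first action of the pair lies in $A_u$ during more than $T/2$ periods.

**Lemma EC.1.** Suppose every action outside $A_u$ has gap at least $\gamma$ under $f_u$. If $P_0(F_u)\le1/2$, then $R_T(f_u)\ge T\gamma e^{-2\mathrm{KL}_u}/8$.

Moreover, given $m\ge2$ alternatives with disjoint sets $A_u$, some $u$ has both $P_0(F_u)\le1/2$ and $\mathrm{KL}_u\le\sum_{u'}\mathrm{KL}_{u'}/(m-1)$.

*Proof.* Data processing gives $\mathrm{KL}_u\ge P_0(F_u^c)\ln(1/P_u(F_u^c))-\ln2$. Hence $P_u(F_u^c)\ge e^{-2\mathrm{KL}_u}/4$. On $F_u^c$, the regret under $f_u$ is at least $T\gamma/2$.

For the second claim, the events $F_u$ are disjoint, so at most one has probability above $1/2$. Average over the others. $\square$

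### EC.1.6 Proof of Theorem 1

Part 1 is Proposition 1, since $\mathcal C_j/\varepsilon_j^2=H_f(\varepsilon_j)$.

For part 2, write $\mathfrak R=\mathfrak R_T(f)$, which is positive. Call $\varepsilon\in(0,1]$ *hard* if $\min\{T\varepsilon,H_f(\varepsilon)\}\ge\mathfrak R/2$. Hard values exist and are at least $\mathfrak R/(2T)$. We can therefore choose a hard $\varepsilon$ such that $\varepsilon/8$ is not hard.

Let $U\subseteq\mathcal X_\varepsilon$ attain $\mathcal C_\varepsilon(\mathcal X_\varepsilon)$, with $m$ points and minimum distance $\delta$. Thus $(m-1)\delta^2=\varepsilon^2H_f(\varepsilon)$. For $u\in U$, define
$$\varphi_u(x)=\max\{0,\ 1-4\rho_\varepsilon(x,u)/\delta\},\qquad A_u=\{\varphi_u>0\},\qquad f_u=f+2\varepsilon\varphi_u,$$
and take $f_0=f$. The sets $A_u$ are disjoint. Since $f_u(u)\ge f^*+\varepsilon$, actions outside $A_u$ have gap at least $\varepsilon$ under $f_u$.

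For a comparable pair,
$$|\varphi_u(x)-\varphi_u(x')|\le4\sigma(x,x')\sqrt{\varepsilon+g(x)+g(x')}\,/\delta .$$
The left side vanishes unless the pair meets $A_u$, which happens for at most two $u$. Also $\varepsilon^2/\delta^2\le2(m-1)/\mathfrak R$. So (6) gives, for any $U'\subseteq U$,
$$\sum_{u\in U'}\mathrm{KL}_u\le\frac{128(m-1)}{\mathfrak R}\ \mathbb E_0{\sum_\tau}'n_\tau\big(\varepsilon+g(x_\tau)+g(x_\tau')\big),\tag{7}$$
where the primed sum is over calls that meet $\bigcup_{u\in U'}A_u$. Because $\varepsilon/8$ is not hard, one of two cases occurs.

*Case 1: $T\varepsilon<4\mathfrak R$.* With $U'=U$, the expectation in (7) is at most $T\varepsilon+R_T(f)\le5\mathfrak R$. Lemma EC.1 gives $R_T(f_u)\ge cT\varepsilon$ for some $u$.

*Case 2: $H_f(\varepsilon/8)<\mathfrak R/2\le H_f(\varepsilon)$.* Suppose $m'$ of the sets $A_u$ meet $\mathcal X_{\varepsilon/8}$, and take one point from each such intersection. These points are pairwise at least $\delta/2$ apart in $\rho_\varepsilon$. Since $\rho_{\varepsilon/8}\ge\rho_\varepsilon/\sqrt8$,
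$$2(m'-1)\delta^2/\varepsilon^2\le H_f(\varepsilon/8)<(m-1)\delta^2/\varepsilon^2 .$$
The remaining indices therefore form a set $U'$ with $|U'|>(m-1)/2$.

For $u\in U'$ we have $g>\varepsilon/8$ on $A_u$. The expectation in (7) is thus at most $9R_T(f)\le9\mathfrak R/64$, and some $u\in U'$ has $\mathrm{KL}_u\le36$. For this $u$,
$$P_0(F_u)\,T\varepsilon/16\le R_T(f)\le\mathfrak R/64\le T\varepsilon/32 .$$
Hence $P_0(F_u)\le1/2$, and Lemma EC.1 gives $R_T(f_u)\ge cT\varepsilon$. $\square$

### EC.1.7 Proof of Corollary 1

*Upper bound.* Let $U\subseteq\mathcal X_\varepsilon$ have minimum graph distance $t$. If $t=1$, two of its points have $\rho_\varepsilon^2\le3\varepsilon$. If $t\ge2$, two have $\rho_\varepsilon^2\le3t^2$, and $|U|\le N_t$. Therefore
$$H_f(\varepsilon)\le3\max\{K/\varepsilon,\ \mathfrak s(G)/\varepsilon^2\},$$
and Theorem 1(1) applies.

*Lower bound.* A constant $f$ has $H_f(\varepsilon)\ge(K-1)/\varepsilon$, so $\mathfrak R_T(f)\ge\min\{T,\sqrt{(K-1)T}\}$.

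If $\mathfrak s(G)>0$, let $f$ be the indicator of a vertex set attaining it. That set is independent, so every edge has an endpoint with gap one. Hence $\rho_\varepsilon$ is at least the graph distance, and $H_f(\varepsilon)\ge\mathfrak s(G)/\varepsilon^2$. This gives $\mathfrak R_T(f)\ge\min\{T,\mathfrak s(G)^{1/3}T^{2/3}\}$.

The alternatives in Theorem 1(2) take values in $[0,3]$. Given a policy, apply that theorem to the policy which first divides every answer by three. The divided answers are $\sigma$-consistent for $f/3$ or $f'/3$, so only a factor of three is lost. $\square$

### EC.1.8 Proof of Proposition 2

Let $\bar R$ be the worst-case regret of the policy. Let $f_0$ equal $3/4$ at the two ends and $1/4$ elsewhere, and run the policy with exact answers for $f_0$. Let $n_e$ be the longest call on edge $e$, or zero if there is none. Each such call costs at least $1/2$ per period, so $\sum_en_e\le2\bar R$. By Jensen's inequality,
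$$\sum_e(1+n_e)^{-1/2}\ge\frac{(K-1)^{3/2}}{\sqrt{K-1+2\bar R}} .$$

Let $\delta$ be the minimum of $1/4$ and the right side. Choose $\varphi$ increasing from $0$ to $\delta$ along the path, with increment at most $(1+n_e)^{-1/2}$ on edge $e$.

For $f_\pm=f_0\pm\varphi$, let the oracle answer according to $f_0$ when $n\le n_e$, and exactly otherwise. This oracle is $\sigma$-consistent, and the run is the same as under $f_0$. The two gaps of any action, under $f_+$ and under $f_-$, sum to at least $\delta$. Hence $\bar R\ge T\delta$.

If $\delta=1/4$, we are done. Otherwise $2\bar R>K-1$, so $\bar R\ge T(K-1)^{3/2}/(2\sqrt{\bar R})$. This rearranges to the claim. $\square$

## EC.2 Proofs of results in Sec. 4

### EC.2.1 Proof of Lemma 4

We use the following standard fact about semialgebraic sets (Yomdin and Comte 2004, Chapter 4).

> For all $d$ and $k$ there is an integer $B$ with the following property. If $P$ is a polynomial of degree less than $k$ and $Q\subset\mathbb R^d$ is a closed cube of side $\ell$, then $\{x\in Q:P(x)\le0\}$ has at most $B$ connected components. Any two points of one component are joined inside it by a curve of length at most $B\ell$.

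We measure lengths in the sup norm. Write $\varepsilon=\varepsilon_j$ and $m=|U|$. We first find $\ell\in(0,1]$ and distinct $u,u'\in U$ such that:

- $\varepsilon\le C\ell^k$, $m-1\le C\ell^{-d}$ and $\|u-u'\|_\infty\le\ell$;
- a curve of length at most $B\ell$, on which $g\le C\ell^k$, joins $u$ to $u'$.

If $m\le B$, take $\ell=1$ and the segment between any two points of $U$.

If $m>B$, put $N=\lfloor((m-1)/B)^{1/d}\rfloor$ and $\ell=1/N$. Then $BN^d\le m-1\le B(2N)^d$. Since $m\le\nu h_j^{-d}\le C\varepsilon^{-d/k}$, we also have $\varepsilon\le C\ell^k$.

Cover $[0,1]^d$ by $N^d$ closed cubes $Q$ of side $\ell$. Let $P_Q$ approximate $g$ on $Q$ as in (4), and put
$$Z_Q=\{x\in Q:P_Q(x)\le\varepsilon+(d\ell)^k\}.$$
The sets $Z_Q$ cover $U$, and $g\le\varepsilon+2(d\ell)^k\le C\ell^k$ on each of them. Together they have at most $BN^d<m$ components. So two points of $U$ share a component, and the fact above supplies the curve.

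It remains to bound the distance between these two points. The direct comparison gives $\rho_\varepsilon(u,u')^2\le3\varepsilon\sigma(\ell)^2$.

Alternatively, take any $s\le\ell$ with $\sigma(s)<\infty$. Cut the curve into at most $3B\ell/s$ pieces of length at most $s/2$. Move the cut points to nearby rational points, keeping each step at most $s$ and each gap at most $C\ell^k$. This path gives
$$\rho_\varepsilon(u,u')\le C(\ell/s)\,\sigma(s)\,\ell^{k/2}.$$
Taking the infimum over $s$ yields $\rho_\varepsilon(u,u')^2\le C\ell^{k+2}\lambda(\ell)^2$. Multiply the smaller of the two bounds by $m-1\le C\ell^{-d}$. $\square$

### EC.2.2 Proof of Theorem 2

*Upper bound.* Take $U$ and $\ell$ as in Lemma 4, write $\varepsilon=\varepsilon_j$, and let
$$\mu=\min\Big\{T\varepsilon,\ \varepsilon^{-2}(|U|-1)\min_{u\ne u'}\rho_\varepsilon(u,u')^2\Big\}.$$
The lemma gives
$$\mu\le CT\ell^k,\qquad\mu^2\le T\varepsilon\cdot\frac{C\ell^{-d}\sigma(\ell)^2}{\varepsilon},\qquad\mu^3\le(T\varepsilon)^2\cdot\frac{C\ell^{k+2-d}\lambda(\ell)^2}{\varepsilon^2}.$$
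Thus $\mu\le C\Psi_T$, and so $\min\{T\varepsilon_j,\mathcal C_j/\varepsilon_j^2\}\le C\Psi_T$ for every $j$. Since $K\le CT^{d/k}$ and $\Psi_T\ge\sqrt T$, Proposition 1 gives the bound.

*Lower bound.* Fix $\ell\in(0,1]$, and let $T\varepsilon$ be the minimum in (2) at this $\ell$. Then
$$\varepsilon\le\ell^k,\qquad T\varepsilon^2\le\ell^{-d}\sigma(\ell)^2,\qquad T\varepsilon^3\le\ell^{k+2-d}\lambda(\ell)^2.\tag{8}$$
We show that every policy has regret at least $cT\varepsilon$ on some objective.

Put $L=\min\{2\ell,1\}$ and $U=L\mathbb Z^d\cap[0,1]^d$. Then $L\ge\ell$ and $m=|U|\ge\max\{2,(2\ell)^{-d}\}$.

Fix smooth functions $\chi_0,\chi_1:\mathbb R^d\to[0,1]$. The first has $\chi_0(0)=1$ and is supported in $\{\|z\|_\infty<1/4\}$. The second equals one on that set and is supported in $\{\|z\|_\infty<1/2\}$. Define
$$f_0(x)=aL^k\sum_{u\in U}\chi_0\Big(\frac{x-u}L\Big),\qquad\varphi_u(x)=\chi_1\Big(\frac{x-u}L\Big),\qquad f_u=f_0+a\varepsilon\varphi_u .$$
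Since $\varepsilon\le L^k$, all these objectives lie in $\Sigma_d(k,M)$ for a small constant $a=a(d,k,M)>0$. The sets $A_u=\{\|x-u\|_\infty<L/2\}$ are disjoint. Under $f_u$, actions outside $A_u$ have gap at least $a\varepsilon$.

Call each set $\{\|x-u\|_\infty<L/4\}$ an *island*. Every $\varphi_u$ is constant on every island. Points of distinct islands are more than $L/2$ apart. Outside the islands, the gap $g_0$ of $f_0$ equals $aL^k$.

Consider a comparable pair at distance $s$. At most two of the differences $\varphi_u(x)-\varphi_u(x')$ are nonzero, and each is at most $\min\{1,Cs/L\}$ in absolute value. There are two cases.

- If $s\ge L/2$, then $\sigma(s)\ge\sigma(\ell)/\kappa$ by Assumption 2.
- If $s<L/2$, then $s\le\ell$, so $\sigma(s)\ge s\lambda(\ell)$. Either both actions lie in one island and all the differences vanish, or $g_0(x)+g_0(x')\ge aL^k$.

In both cases,
$$\sum_u\frac{(\varphi_u(x)-\varphi_u(x'))^2}{\sigma(s)^2}\le\frac C{\sigma(\ell)^2}+\frac{C\,(g_0(x)+g_0(x'))}{\ell^{k+2}\lambda(\ell)^2}.\tag{9}$$

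If $R_T(f_0)\ge T\varepsilon$, we are done. Otherwise (6), (9) and (8) give
$$\sum_u\mathrm{KL}_u\le\frac{CT\varepsilon^2}{\sigma(\ell)^2}+\frac{CT\varepsilon^3}{\ell^{k+2}\lambda(\ell)^2}\le C\ell^{-d}\le C(m-1).$$
By Lemma EC.1, $R_T(f_u)\ge cT\varepsilon$ for some $u$. Taking the supremum over $\ell$ completes the proof. $\square$

### EC.2.3 Proof of Corollary 2

Whenever $\lambda(\ell)=\sigma(\ell)/\ell$, the third term in (2) is a weighted geometric mean of the first two and can be dropped. In part 1 this holds for all $\ell$. Maximizing $\min\{T\ell^k,\ell^{a-d/2}\sqrt T\}$ then gives the claim.

For part 2, if $r\le T^{-1/2}$ then $\ell=1$ gives $\Psi_T=T$. So assume $r\ge T^{-1/2}$. For any constant $\lambda\in[1,\sqrt T]$,
$$\sup_{0<\ell\le1}\min\big\{T\ell^k,(\lambda^2\ell^{k+2-d}T^2)^{1/3}\big\}=\max\{(\lambda T)^{2/3},\ T\ell_2^k\},\qquad\ell_2=(\lambda^2/T)^{\frac1{2k+d-2}}.\tag{10}$$
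Indeed, the first term is the smaller one up to $\ell_2$, and the second is monotone on $[\ell_2,1]$.

Scales $\ell\le r$ contribute at most $T\ell_1^k$, where $\ell_1=T^{-1/(2k+d)}$. Scales $\ell>r$ contribute at most (10) with $\lambda=1/r$. This bounds $\Psi_T$ from above by the stated maximum.

Conversely, $(T/r)^{2/3}$ is attained at $\ell=1$. If $r\ge\ell_1$, then $\ell_2\le\ell_1$ and $T\ell_1^k$ is attained at $\ell_1$. If $r<\ell_1$, then $\ell_2>\ell_1>r$ and $T\ell_2^k$ is attained at $\ell_2$. $\square$

## EC.3 Proof of Corollary 3

*Upper bound.* Let $r=1/(4\sqrt T)$. To compare $x$ and $x'$ at distance $s\le r$ using $n\le T$ periods, play $x$ throughout. Return the inner product of $x'-x$ with the average observed gradient.

By Taylor's theorem, the root mean square error is at most
$$ds/\sqrt n+Md^2s^2/2\le Cs/\sqrt n .$$
After dividing $f$ by a constant, this is a $\sigma$-consistent oracle for the profile with $\sigma(s)=s$ on $(0,r]$ and $\sigma(s)=\infty$ beyond. Longer calls are never completed. The actual regret of a call is at most the regret charged in Sec. 2.3. Here $\lambda\equiv1$, so Theorem 2 and (10) give the bound.

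*Lower bound.* Take standard Gaussian noise. Fix $\ell$, put
$$T\varepsilon=\min\{T\ell^k,(\ell^{k+2-d}T^2)^{1/3}\},$$
and use the objectives of EC.2.2. Formula (6) becomes
$$\mathrm{KL}_u=\tfrac12a^2\varepsilon^2\,\mathbb E_0\sum_t\|\nabla\varphi_u(x_t)\|_2^2 .$$
The gradients $\nabla\varphi_u$ have disjoint supports and vanish on the islands. Hence $\sum_u\|\nabla\varphi_u(x)\|_2^2\le Cg_0(x)/\ell^{k+2}$.

If the regret under $f_0$ is below $T\varepsilon$, it follows that $\sum_u\mathrm{KL}_u\le C\ell^{-d}\le C(m-1)$. Lemma EC.1, applied to the single action played in each period, then gives regret at least $cT\varepsilon$ under some $f_u$. Maximizing over $\ell$, by (10) with $\lambda=1$, completes the proof. $\square$
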